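# Multi-Task Kernel Ridge Regression Is Minimax Optimal on Every Network of Smooth Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task kernel ridge regression (MT-KRR) couples tasks through a reweighting matrix. We determine how much the choice of this matrix can achieve. The tasks form an arbitrary graph with unequal sample sizes, and each edge bounds the offset between two regression functions, with its own smoothness and radius. We find the minimax risk of every individual task, up to constants that do not depend on the network. We then prove that MT-KRR, with one fixed kernel and an explicit matrix, attains this risk for any chosen task under random design, given polylogarithmically many samples per task. When the offsets share a smoothness exponent, a single matrix is optimal for all tasks at once, up to a polylogarithmic factor. The same bounds hold for each task's stability and for the expected gap between its true and empirical risk.

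## 1 Introduction

Related regression problems often form a network, such as neighboring cities, consecutive months, or one large hospital and many small clinics. Each participant cares about its own error. It wants to know how much the other samples can help, and whether one jointly trained model delivers that benefit.

Wang, Oliva, Schneider and Póczos [2016] approached these questions from two sides. For MT-KRR, they bounded the stability of each task by a diagonal entry of the inverse reweighting matrix. For two tasks whose difference is smooth, they bounded the risk of a separate, two-step estimator. These analyses do not say which matrix to use, because stability always improves with a heavier penalty. They also leave open whether MT-KRR can fully exploit smooth offsets. It has only one kernel, while the tasks and their offsets may have many degrees of smoothness.

**Contribution** We join the two analyses on arbitrary networks.

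- We give a formula for the minimax risk of each task (Theorem 3.1).
- Our main result shows that MT-KRR attains it, with stability of the same order (Theorem 3.2). The penalty is a nested version of the central+offset penalty.
- We show, for a series version of the estimator, that penalizing the edges of the given graph can lose a polynomial factor, however they are weighted (Proposition 3.3).

The main difficulty is to control one task inside a joint fit. Other tasks may be far more numerous and far less accurate, and random inputs let their errors leak across tasks and frequencies.

## 2 Related Work

MT-KRR goes back to [Evgeniou and Pontil, 2004; Evgeniou *et al.*, 2005]. Solnon [2013] compares its oracle risk, averaged over tasks, with that of separate training. Standard random-design bounds for ridge regression [Caponnetto and De Vito, 2007] also control an average over tasks.

For two tasks with a smooth offset, Lin and Reimherr [2024] give a minimax lower bound and an adaptive two-phase method. Ren *et al.* [2026] analyze a two-stage offset method with a growing number of groups. Blanchard *et al.* [2024] study individual risks in the estimation of many means. Chakraborty and Maity [2026] study the cost of not knowing the task relations, which we take as known.

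Under one ellipsoid constraint, suitable ridge estimators are minimax up to constants [Pathak *et al.*, 2024]. Under many such constraints and Gaussian observations, some linear estimator is within a logarithmic factor [Juditsky and Nemirovski, 2018]. Those estimators need not have the form of a task matrix times a scalar kernel. To our knowledge, per-task optimality of that form on general networks is new.

We borrow several ideas. The radius in (3) is analogous to the facility location radius of Mettu and Plaxton [2003]. Replacing a metric by a tree follows Bartal [1996], although our tree preserves the masses of balls. We also use Huffman's [1952] merging rule, heavy paths [Sleator and Tarjan, 1983], and the replace-one argument of Bousquet and Elisseeff [2002].

## 3 Risk and Stability Analysis on Networks of Tasks

### 3.1 Model

Task $s\in\{1,\dots,T\}$ has $n_s\ge1$ observations $y_{s,i}=f_s(x_{s,i})+\epsilon_{s,i}$, with inputs uniform on $[0,1]^d$. All inputs and errors are independent. Errors are identically distributed within a task, with mean zero and variance at most one.

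Let $m=\sum_sn_s\ge3$ and $D=\mathrm{diag}(n_s)$. A set $C$ of tasks has *mass* $N(C)=\sum_{s\in C}n_s$. We write $\mathrm{av}_C$ for the average over $C$ with weights $n_s$.

Let $\varphi_\alpha(x)=e^{2\pi\mathrm i\alpha\cdot x}$ for $\alpha\in\mathbb Z^d$. Split the frequencies into bands $I_0=\{0\}$ and $I_j=\{2^{j-1}\le|\alpha|_\infty<2^j\}$, so that $2^{jd}\le|I_j|\le2^{(j+1)d}$. With $P_j$ the projection on band $j$, define the Besov norm $|g|_\nu=\sup_j2^{j\nu}\|P_jg\|_2$.

A *network* is a connected graph on the tasks in which each edge $e$ has a smoothness $\nu_e$ and a radius $h_e>0$. It defines the class
$$\mathcal F=\{f:\ |f_s|_\tau\le1\text{ for all }s,\quad |f_s-f_u|_{\nu_e}\le h_e\text{ for all edges }e=\{s,u\}\}.$$
We assume $\tau>d/2$, and that $\tau$ and all $\nu_e$ lie in a fixed interval $[\gamma_0,\gamma]\subset(0,\infty)$. The minimax risk of task $t$ is
$$R_t=\inf_{\hat f_t}\sup\mathbb E\|\hat f_t-f_t\|_2^2 .$$
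The estimator may use all the data, and the supremum is over $\mathcal F$ and the error laws.

### 3.2 MT-KRR: Formulation and Stability

Fix a kernel $k(x,x')=\sum_\alpha\kappa_\alpha\varphi_\alpha(x-x')$ with $\kappa_\alpha=\kappa_{-\alpha}\asymp(1+|\alpha|)^{-\beta}$ and $\beta>\max(d,\gamma)$. A sufficiently smooth periodic Matérn kernel is an example. Constants in $\lesssim$ and $\asymp$ depend only on $d,\tau,\gamma_0,\gamma$ and $k$.

For a positive definite $T\times T$ matrix $\Omega$, MT-KRR is
$$\hat f=\arg\min_g\ \sum_{s,i}(y_{s,i}-g_s(x_{s,i}))^2+\sum_{s,u}\Omega_{su}\langle g_s,g_u\rangle_k. \tag{1}$$
This is Eq. 1 of [Wang *et al.*, 2016], with their matrix multiplied by $m$. A penalty is *pairwise* if it is a nonnegative combination of terms $\|g_s-g_u\|_k^2$ and $\|g_s\|_k^2$. Define
$$S_\alpha=(D+\Omega/\kappa_\alpha)^{-1}D,\qquad \ell_t=\sum_\alpha\big[(D+\Omega/\kappa_\alpha)^{-1}\big]_{tt}. \tag{2}$$

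We call $\ell_t$ the *stability coefficient* of task $t$. It controls the effect of replacing one of that task's observations, as (8) below shows. Dropping $D$ gives the larger quantity $k(x,x)(\Omega^{-1})_{tt}$ that appears in the bounds of Wang *et al.* Let $\mathrm{gap}_t$ be the expected difference between the true and empirical squared loss of $\hat f_t$ on task $t$.

The *series version* of (1) has coefficients $S_\alpha\hat y_\alpha$, where $\hat y_{\alpha,s}=n_s^{-1}\sum_iy_{s,i}\overline{\varphi_\alpha(x_{s,i})}$. It results from replacing the empirical Gram operator by its mean.

### 3.3 Theory

Let $\rho_j$ be the shortest-path metric for the edge lengths $h_e2^{-j\nu_e}$, with closed balls $B_j(t,r)$. Set
$$\tilde r_{t,j}=\min\{r:\ r^2N(B_j(t,r))\ge2^{jd}\},\qquad r_{t,j}=\min(\tilde r_{t,j},2^{-j\tau}),\qquad\Psi_t=\sum_{j\ge0}r_{t,j}^2. \tag{3}$$
At radius $\tilde r_{t,j}$, the bias from pooling band $j$ over a ball balances the variance.

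**Theorem 3.1.** *For every network, all sample sizes and every task, $R_t\asymp\Psi_t$.*

**Theorem 3.2.** *There is a constant $c_1$ such that the following hold whenever $\min_sn_s\ge c_1\log^4m$.*

*(a) For every network and task $t$, there is a pairwise penalty for which the estimator (1) satisfies*
$$\sup\mathbb E\|\hat f_t-f_t\|_2^2+\ell_t+\sup|\mathrm{gap}_t|\ \lesssim\ R_t. \tag{4}$$

*(b) If all edges have the same smoothness, with arbitrary radii, then one pairwise penalty gives (4) for all tasks simultaneously, with $R_t\log^4m$ on the right.*

*(c) If also $N(B_0(t,2r))\le K_0N(B_0(t,r))$ for all $t$ and $r$, then $\log^4m$ in (b) can be replaced by a factor depending only on $K_0$.*

The matrices are built greedily from the network and the sample sizes. The next result indicates why they must depart from the given graph, and why (b) assumes a common smoothness.

**Proposition 3.3.** *Let $\nu>\tau$. In each case below, there are $c>0$ and networks with arbitrarily large $m$ on which the series version has worst-case risk at least $m^cR_t$ for some task $t$.*

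*(a) The network is a star with smoothness $\nu$, and the penalty is any pairwise penalty that couples only adjacent tasks.*

*(b) The network has edges of smoothness $\tau$ and $\nu$, and the penalty is any pairwise penalty.*

**Remark.** Isotropic Sobolev ellipsoids replace the supremum in $|g|_\nu$ by an $\ell_2$ norm. All our upper bounds apply to that smaller class. Our lower bound, restricted to one band, gives $\max_jr_{t,j}^2\gtrsim\Psi_t/\log m$ for it. In the examples below the maximum and the sum have the same order.

### 3.4 Rates under Different Networks

Take unit radii and a common smoothness $\nu\ge\tau$.

**(a) Two tasks, stars and complete graphs.** Here $\tilde r_{t,j}\asymp\sqrt{2^{jd}/m}+\min\{\sqrt{2^{jd}/n_t},2^{-j\nu}\}$, so
$$R_t\asymp m^{-\frac{2\tau}{2\tau+d}}+n_t^{-\frac{2\nu}{2\nu+d}}.$$
For $T=2$ this is the transfer rate of Wang *et al.*, which their multi-task estimator therefore also attains.

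**(b) Temporal chain, with $n$ samples per task.** Optimizing the window length gives
$$r_{t,j}\asymp\min\Big\{2^{-j\tau},\sqrt{2^{jd}/m}\Big\}+\min\Big\{2^{-j\tau},\sqrt{2^{jd}/n},\big(2^{j(d-\nu)}/n\big)^{1/3}\Big\}.$$
For $\nu\ne d$, each term decays geometrically on both sides of its peak. Hence
$$R_t\asymp(nT)^{-\frac{2\tau}{2\tau+d}}+\begin{cases}n^{-2\nu/(2\nu+d)},&\nu>d,\\ n^{-2\tau/(3\tau+d-\nu)},&\nu<d.\end{cases}$$
Wang *et al.* found weaker stability for temporal coupling than for coupling all pairs. In minimax risk, the temporal assumption costs only a constant when $\nu>d$. On long chains it costs a power of $n$ when $\tau<\nu<d$.

## 4 Upper Bounds on MT-KRR

We group the tasks at each frequency band, turn the groups into a penalty, and then handle the random inputs. The lemmas are proved in the appendix.

### 4.1 Grouping the Tasks

Put $\bar\rho_j=\min(\rho_j,2^{-j\tau})$. For $f\in\mathcal F$ and $i\le j$,
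$$\|P_j(f_s-f_t)\|_2\le2\bar\rho_j(s,t),\qquad2^{-\gamma(j-i)}\bar\rho_i\le\bar\rho_j\le2^{-\gamma_0(j-i)}\bar\rho_i. \tag{5}$$

**Definition 4.1.** Let $\mathcal P_0,\mathcal P_1,\dots$ be successively coarser partitions of the tasks, and let $C_j\in\mathcal P_j$ contain $t$. The partitions *serve $t$ with factor $K\ge1$* if $2^{jd}/N(C_j)\le K\tilde r_{t,j}^2$ for all $j$, and
$$\sum_j\big(\mathrm{av}_{C_j}\bar\rho_j(t,\cdot)\big)^2\le K\Psi_t,\qquad\sum_j\mathrm{av}_{C_j}\big(\bar\rho_j(t,\cdot)^2\big)\le K\Psi_t\log m.$$

**Lemma 4.2.** *For every network and task $t$, some partitions serve $t$ with $K\lesssim1$. Under a common smoothness, some partitions serve all tasks with $K\lesssim\log^4m$. Under the condition of Theorem 3.2(c), $\log^4m$ can be replaced by a function of $K_0$.*

A group can be too small to estimate one band and still be needed at a higher band, where its offsets to other tasks have shrunk. The next lemma removes small groups while keeping the family nested. Let $w_j=2^{j(2\tau+d)}$, and let $J$ be the first index with $w_J>m$.

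**Lemma 4.3.** *Given such partitions, there are families of disjoint sets of tasks, called cells, at levels $0,\dots,J$, with the following properties.*

*(i) The cells at level $0$ form $\mathcal P_0$, and level $J$ has none. Each cell at level $j+1$ is a union of cells at level $j$.*

*(ii) Each cell at level $j$ has mass at least $w_j/2$.*

*(iii) Suppose the partitions serve $t$ with factor $K$. Let $N_j$ be the mass of the level-$j$ cell of $t$. Let $b_j$ and $\bar b_j$ be the weighted mean and root mean square of $\bar\rho_j(t,\cdot)$ on that cell. If there is no such cell, set $N_j=\infty$ and $b_j=\bar b_j=2^{-j\tau}$. Then*
$$\sum_j\big(2^{jd}/N_j+b_j^2\big)\lesssim K\Psi_t,\qquad\sum_j\bar b_j^2\lesssim K\Psi_t\log m.$$

### 4.2 The Reweighting Matrix

Let $(\Pi_ja)_s$ be the weighted average of $a$ over the level-$j$ cell of $s$, or zero if there is none. Put $\Pi_{-1}=I$. These are $D$-orthogonal projections with $\Pi_i\Pi_j=\Pi_{\max(i,j)}$ and $\Pi_J=0$.

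Let $\omega_{-1}=m$, $\omega_j=2^{-j\beta}$ for $0\le j<J$, and $\omega_J=0$. Define
$$\Omega=\sum_{j=0}^J(\omega_{j-1}-\omega_j)\,D(I-\Pi_j). \tag{6}$$
Term $j$ penalizes $\sum_sn_s\|g_s-(\Pi_jg)_s\|_k^2$, which is a central+offset penalty within each cell. Thus $\Omega$ is pairwise and positive definite.

Write $f=\sum_\alpha a_\alpha\varphi_\alpha$ with $a_\alpha\in\mathbb C^T$, and let $u_\alpha=(I-S_\alpha)a_\alpha$.

**Lemma 4.4.** *For the matrix (6), $S_\alpha=\sum_{j=-1}^J\pi_{\alpha j}\Pi_j$ with $\pi_\alpha$ a probability vector. Every task has $1/m\lesssim\ell_s\lesssim n_s^{-1/2}$. For a fixed task $t$, define the seminorm*
$$[v]_\alpha=\sum_j\pi_{\alpha j}\big((\Pi_j|v|^2)_t\big)^{1/2}.$$
*If $t$ is served with factor $K$ and $f\in\mathcal F$, then*
$$\ell_t+\sum_\alpha|u_{\alpha,t}|^2\lesssim K\Psi_t,\qquad\sum_\alpha[u_\alpha]_\alpha^2\lesssim K\Psi_t\log m.$$

### 4.3 Risk Analysis

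**Lemma 4.5.** *Use the matrix (6), and suppose $\ell:=\max_s\ell_s\le c_2/\log^2m$ for a small enough constant $c_2$. Then for all $f\in\mathcal F$ and all $t$,*
$$\mathbb E\|\hat f_t-f_t\|_2^2\lesssim\ell_t+\sum_\alpha|u_{\alpha,t}|^2+\ell^2\sum_\alpha[u_\alpha]_\alpha^2,\qquad|\mathrm{gap}_t|\lesssim\ell_t.$$

*Proof of Theorem 3.1.* The series version has squared bias $\sum_\alpha|u_{\alpha,t}|^2$. The responses have bounded second moments, so its variance is at most a constant times $\sum_\alpha(S_\alpha^2D^{-1})_{tt}\le\ell_t$. Lemmas 4.2 and 4.4 give $R_t\lesssim\Psi_t$.

For the lower bound, take standard Gaussian errors and real orthonormal bases of finitely many bands. Assign one sign to each basis function, common to all tasks. In band $j$, give task $s$ the coefficients
$$\pm\tfrac12|I_j|^{-1/2}\big(r_{t,j}/2-\rho_j(s,t)\big)_+ .$$
By the triangle inequality, every choice of signs lies in $\mathcal F$. Flipping one sign gives Kullback–Leibler divergence at most
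$$(r_{t,j}/2)^2N(B_j(t,r_{t,j}/2))/(2|I_j|)\le1/2.$$
Assouad's lemma gives $R_t\gtrsim\sum_jr_{t,j}^2$, summed over the chosen bands. Now let their number grow. ∎

*Proof of Theorem 3.2.* By Lemma 4.4, the hypothesis of Lemma 4.5 holds when $c_1$ is large. Since $\ell^2\log m\lesssim1$, the left side of (4) is $\lesssim K\Psi_t$ for every task served with factor $K$. Apply Lemma 4.2 and Theorem 3.1. ∎

## 5 Conclusion

With one kernel and a suitable matrix, MT-KRR obtains the full benefit of any network of smooth offsets for a chosen task. Under a common smoothness, one matrix does so for all tasks, up to logarithms.

The analysis assumes uniform inputs, isotropic periodic smoothness with $\tau>d/2$, and a known network. We do not know whether the logarithm in Theorem 3.2(b) is necessary. We also do not know whether penalties that are not pairwise can remove the common smoothness condition.

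## Appendix: Proofs

### A Proof of Lemma 4.2

**One task.** Let $\mathcal P_j$ consist of $C_j=\bigcup_{i\le j}B_i(t,\tilde r_{t,i})$ and singletons. The mass condition holds by (3). By (5),
$$\max_{C_j}\bar\rho_j(t,\cdot)^2\le\sum_{i\le j}4^{-\gamma_0(j-i)}r_{t,i}^2,$$
and the sum over $j$ is $\lesssim\Psi_t$.

**All tasks: a tree.** Now $\rho_j=2^{-j\nu}\rho$ with $\rho=\rho_0$. Write $B=B_0$ and $L=10+8\log_2m$. We construct successively coarser partitions $\mathcal T_l$, $l\in\mathbb Z$, in which the part containing any task $t$ has diameter at most $L^{l+1}$ and mass at least $N(B(t,L^l))/2$.

Singletons work for very negative $l$. Given $\mathcal T_{l-1}$, put $r=L^l$. Let $U(t)\subseteq B(t,2r)$ be the union of the old parts that meet $B(t,r)$. Call $c$ a *peak* if $N(U(s))\le2N(U(c))$ for all $s\in B(c,4r)$.

Choose a maximal family of peaks whose sets $U(c)$ are disjoint, and start a new part from each set. By the definition of a peak, the tasks in these sets meet the mass requirement.

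For each remaining old part, start at its task $t$ with the largest $N(U(t))$. Move by at most $4r$ to a task with more than twice this value, and repeat as long as possible. After at most $\log_2m$ moves we reach a peak $c'$. By maximality, $U(c')$ meets a chosen $U(c)$. Hence $\rho(c,c')\le4r$ and $N(U(c))\ge N(U(t))/2$. Add the old part to the part of $c$.

Each new part lies within $(5+4\log_2m)r$ of its peak, which completes the induction. For large $l$ there is only one part.

The parts form a rooted tree. Label the leaves by $\delta=0$, and a node first appearing in $\mathcal T_l$ by $\delta=L^{l+1}$. Make the tree binary by repeatedly merging the two lightest children of each node. The inserted nodes inherit its label.

For $\zeta>0$, define
$$\varrho(t)=\min\{r:r^2N(B(t,r))\ge\zeta\},\qquad\hat\varrho(t)=\min_{V\ni t}\max\big\{\delta(V),\sqrt{\zeta/N(V)}\big\},$$
where $V$ ranges over the nodes. Taking $l$ with $L^{l-1}<\varrho(t)\le L^l$ gives $\hat\varrho(t)\le L^2\varrho(t)$.

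**All tasks: the partitions.** At each internal node, call the lighter child *light* and the other *heavy*, breaking ties arbitrarily. The *head* of a node is the leaf reached through heavy children.

Call a node $V$ with light child $W$ *linked* if $N(W)\delta(V)^2\le\zeta$. In that case, draw an arrow from the head of $W$ to the head of $V$. The connected components form a partition that coarsens as $\zeta$ grows.

If $V$ is linked, so is every internal node inside $W$. Each component $C$ has one task $c$ with no outgoing arrow. Let $\{c\}=V_0\subset V_1\subset\cdots$ be the nodes with head $c$, and let $W_i$ be their light children. Then $C$ consists of $c$ and those $W_i$ for which $V_i$ is linked. We prove three facts, for any $t\in C$.

1. *We have $\zeta/N(C)\le\hat\varrho(t)^2$.* Let $V\ni t$. If $V\subseteq C$, then $N(C)\ge N(V)$. Otherwise $V$ contains $c$, and hence contains the lowest ancestor $V'$ of $c$ that is not a subset of $C$. This node is not linked, so both its children have mass above $\zeta/\delta(V')^2$. One of them lies in $C$. Therefore $\zeta/N(C)\le\delta(V)^2$.

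2. *We have $\rho(t,c)\le\hat\varrho(t)$.* Let $t\in W_i$. A node containing $t$ either lies in $W_i$ and has mass at most $\zeta/\delta(V_i)^2$, or contains $V_i$. Thus $\hat\varrho(t)\ge\delta(V_i)\ge\rho(t,c)$.

3. *The sets $W_i\subseteq C$ with $\delta(V_i)=\delta$ have total mass at most $3\zeta/\delta^2$.* This is clear if there is only one. Otherwise take the largest such $i$. The node $V_{i-1}$ was formed from the two lightest items in the same round of merging, so $N(W_i)\ge N(V_{i-1})/2$. Hence $N(V_i)\le3N(W_i)\le3\zeta/\delta^2$.

Put $r^2=\zeta/N(C)$. The labels in fact 3 are powers of $L$, and are at most $\sqrt\zeta\le r\sqrt m$. Summing over them gives
$$\mathrm{av}_C\,\rho(c,\cdot)\le\sum_\delta\min(\delta,3r^2/\delta)\lesssim r,\qquad\mathrm{av}_C\,\rho(c,\cdot)^2\le\sum_\delta\min(\delta^2,3r^2)\lesssim r^2\log m.$$

Let $\mathcal P_j$ be the partition for $\zeta=2^{j(d+2\nu)}$, so that $\tilde r_{t,j}=2^{-j\nu}\varrho(t)$. Fact 1 gives the mass condition with factor $L^4$. By facts 1 and 2, the mean of $\bar\rho_j(t,\cdot)$ on $C$ is $\lesssim L^2r_{t,j}$, and its mean square is $\lesssim L^4r_{t,j}^2\log m$. So $K\lesssim L^4$.

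Under the doubling condition, replace the factor 2 in the definition of a peak and in the mass requirement by $K_0^3$. Every task is then a peak, and $L=10$ suffices. ∎

### B Proof of Lemma 4.3

At level 0 all tasks are *awake*, and the cells are the parts of $\mathcal P_0$. For $j=1,\dots,J$, process each $C\in\mathcal P_j$ as follows.

- If $N(C)<w_j$, its awake tasks fall asleep with time stamp $j$.
- Otherwise, let $G_i$ be its sleeping tasks with stamp at most $i$. Let $i^*<j$ be the largest index with $N(G_{i^*})<w_{i^*}$, which exists because $G_0=\emptyset$. Wake $G_{j-1}\setminus G_{i^*}$. Declare $C\setminus G_{i^*}$ an *awake cell* at level $j$. For each $i^*<i<j$, declare $G_i\setminus G_{i^*}$ a *sleeping cell* at level $i$.

Each period of sleep ends at most once, so the cells at a given level are disjoint.

An awake cell at level $j$ consists of awake cells at level $j-1$ and at most one sleeping cell at that level. A sleeping cell at level $i$ consists of $G_{i-1}\setminus G_{i^*}$ and of tasks with stamp $i$. The latter form whole awake cells at level $i-1$, because the members of an awake cell are treated identically from then on. This proves (i).

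Since $w_i\ge2w_{i-1}$, a sleeping cell has mass at least $w_i-w_{i^*}\ge w_i/2$. An awake cell has mass at least $N(C)-w_{j-1}\ge N(C)/2$. This proves (ii).

For (iii), let $j_0\le J$ be the first level at which $t$ sleeps. For $j<j_0$, its cell is a subset of $C_j$ with at least half the mass. Averages of nonnegative functions therefore at most double, and
$$2^{jd}/N_j\le2\min(K\tilde r_{t,j}^2,4^{-j\tau})\le2Kr_{t,j}^2.$$
At level $j_0$ we have $4^{-j_0\tau}<2^{j_0d}/N(C_{j_0})\le K\tilde r_{t,j_0}^2$, so $4^{-j_0\tau}\le Kr_{t,j_0}^2$. For $j\ge j_0$, each of $2^{jd}/N_j$, $b_j^2$ and $\bar b_j^2$ is at most $2\cdot4^{-j\tau}$. Summing proves (iii). ∎

### C Proof of Lemma 4.4

Summation by parts gives $\Omega=D\sum_{j=-1}^{J-1}\omega_j(\Pi_j-\Pi_{j+1})$. Put $\sigma_{\alpha j}=\kappa_\alpha/(\kappa_\alpha+\omega_j)$ and $\sigma_{\alpha,-2}=0$. Then
$$S_\alpha=\sum_{j=-1}^{J-1}\sigma_{\alpha j}(\Pi_j-\Pi_{j+1})=\sum_{j=-1}^J\pi_{\alpha j}\Pi_j,\qquad\pi_{\alpha j}=\sigma_{\alpha j}-\sigma_{\alpha,j-1}.$$
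The weights are nonnegative and sum to one. We have $\pi_{\alpha,-1}\le\kappa_\alpha/m$. Since $\pi_{\alpha j}\le\min(\sigma_{\alpha j},1-\sigma_{\alpha,j-1})$, we also have $\pi_{\alpha j}\lesssim2^{-\beta|i-j|}$ for $\alpha\in I_i$ and $j\ge0$, except when $j=J<i$.

As $\beta>d$, it follows that $\sum_\alpha\pi_{\alpha j}\lesssim2^{jd}$ for $0\le j<J$. Hence every task satisfies
$$\pi_{00}/m\le\ell_t\lesssim1/m+\sum_j2^{jd}/N_j,$$
where $\pi_{00}\gtrsim1$. Since $N_j\ge\max(n_t,w_j/2)$, we get $\ell_t\lesssim n_t^{-2\tau/(2\tau+d)}\le n_t^{-1/2}$. For a served task, Lemma 4.3 and $\Psi_t\ge1/m$ give $\ell_t\lesssim K\Psi_t$.

Next, $u_\alpha=\sum_{j\ge0}\pi_{\alpha j}(I-\Pi_j)a_\alpha$. By (5), the $\ell_2$ norm of $((I-\Pi_j)a_\alpha)_t$ over $\alpha\in I_i$ is at most $2\cdot2^{\gamma(j-i)_+}b_j$. When $j=J<i$, it is at most $2^{-\tau(i-J)}b_J$. With $c=\min(\beta-\gamma,\tau)>0$, we obtain
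$$\Big(\sum_{\alpha\in I_i}|u_{\alpha,t}|^2\Big)^{1/2}\lesssim\sum_j2^{-c|i-j|}b_j. \tag{7}$$
Young's convolution inequality now bounds the squared bias by a constant times $\sum_jb_j^2$.

Finally, let $o_{\alpha j}$ be the root mean square of $a_{\alpha,s}-a_{\alpha,t}$ over the level-$j$ cell of $t$, or $|a_{\alpha,t}|$ if there is none. Put $o_{\alpha,-1}=0$. On that cell, the root mean square of $(I-\Pi_{j'})a_\alpha$ is bounded as follows.

- If $j'\le j$, it is at most $o_{\alpha j}$, since $I-\Pi_{j'}$ acts there as a contraction that annihilates constants.
- If $j'>j$, it is at most $o_{\alpha j}+o_{\alpha j'}$, since $\Pi_{j'}a_\alpha$ is constant there and within $o_{\alpha j'}$ of $a_{\alpha,t}$.

Thus $[u_\alpha]_\alpha\le2\sum_j\pi_{\alpha j}o_{\alpha j}$. The argument for (7), with $\bar b_j$ in place of $b_j$, finishes the proof. ∎

### D Proof of Lemma 4.5

We use two published inequalities.

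*Moments* [Boucheron *et al.*, 2005, Theorem 2, with Jensen's inequality]. Let $Z$ be a function of independent variables, and let $Z^i$ result from resampling the $i$th. For $p\ge2$,
$$\|Z-\mathbb EZ\|_{L_p}\lesssim\sqrt p\,\Big\|\big(\textstyle\sum_i|Z-Z^i|^2\big)^{1/2}\Big\|_{L_p}.$$

*Operator Bernstein* [Tropp, 2015, Theorem 7.7.1; for Hilbert spaces see Minsker, 2017]. Let $X_i$ be independent centered self-adjoint operators with $\|X_i\|\le\ell$ and $\sum_i\mathbb EX_i^2\preceq V$. For $x\ge\|V\|^{1/2}+\ell/3$,
$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|>x\Big)\le8\,\dfrac{\operatorname{tr}V}{\|V\|}\exp\Big(-\dfrac{x^2/2}{\|V\|+\ell x/3}\Big).$$

**Setup.** Give complex tuples of functions the Hilbert norm
$$\|g\|^2=\sum_sn_s\|g_s\|_2^2+\sum_{s,u}\Omega_{su}\langle g_s,g_u\rangle_k.$$
Evaluation at $z=(s,x)$ has a representer $\phi_z$ with $\|\phi_z\|^2=\ell_s$.

List the observations as $z_i=(s_i,x_i)$, $i\le m$, and take independent copies $z_i'=(s_i,x_i')$. Let $\hat\Gamma=\sum_i\phi_{z_i}\phi_{z_i}^*$, and define $\hat\Gamma'$ from the copies in the same way. Their mean $\Gamma\preceq I$ acts on frequency $\alpha$ as $S_\alpha$. With $H=I+\hat\Gamma-\Gamma$, the estimator is $\hat f=H^{-1}\sum_iy_i\phi_{z_i}$. Put $G(z,z')=\phi_z^*H^{-1}\phi_{z'}$.

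Let $\mathcal E$ be the event that both $\hat\Gamma$ and $\hat\Gamma'$ are within $1/2$ of $\Gamma$ in operator norm. Bernstein's inequality with $V=\ell\Gamma$ gives $\mathbb P(\mathcal E^c)\lesssim me^{-c/\ell}$, since $\operatorname{tr}\Gamma\le m\ell$ and $\|\Gamma\|\gtrsim1$.

On $\mathcal E$ we have $\|H^{-1}\|\le2$. Everywhere, $H\succeq I-\Gamma$ gives $\|H^{-1}\|\lesssim1/\omega_{J-1}\le m^\beta$. Set $p=2\log m$. When $c_2$ is small, a variable bounded by a fixed power of $m$ and supported on $\mathcal E^c$ has $L_p$ norm at most $1/m$. We call such terms *negligible*.

**Reduction to one frequency.** The errors $\epsilon_{s,i}$ contribute at most $\ell_t\,\mathbb E\|H^{-1}\|\lesssim\ell_t$ to the risk, because $\hat\Gamma\preceq H$.

The risk of the noiseless fit is a quadratic form in $f$, and it is invariant under translating all tasks together. It is therefore the sum of its values at the components $a_\alpha\varphi_\alpha$. Here the Fourier series converges uniformly, and
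$$\sum_\alpha\|a_\alpha\|_\infty^2\le\sum_j|I_j|4^{-j\tau}\lesssim1,$$
both because $\tau>d/2$.

By homogeneity it suffices to treat $f=a\varphi_\alpha$ with $\|a\|_\infty=1$. Drop the index $\alpha$ from $S$, $u$ and $[\cdot]$. Let $F$ be the noiseless fit and $\Delta=f-F$.

By translation invariance, the law of $\Delta(s,x)/\varphi_\alpha(x)$ does not depend on $x$. Denote its mean by $\mu_s$, its standard deviation by $v_s$, and its root mean square by $q_s$. We must show
$$q_t\lesssim|u_t|+\ell[u]+\sqrt{\ell_t}.$$

**Step 1: replacing one input.** Let $F^i$ and $\Delta^i$ result from replacing $z_i$ by $z_i'$. Subtracting the normal equations gives
$$H(F-F^i)=\phi_{z_i}\Delta^i(z_i)-\phi_{z_i'}\Delta^i(z_i').$$
Put $\eta_i=|\Delta^i(z_i)|+|\Delta(z_i')|$. Both terms are errors at a fresh input, so each has the law of $|\Delta(s_i,0)|$.

On $\mathcal E$ we have $|G|\le2\ell\le1/2$. Evaluating $F-F^i$ at $z_i'$ then gives $|\Delta^i(z_i)|+|\Delta^i(z_i')|\le2\eta_i$. Consequently, on $\mathcal E$,
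$$|(F-F^i)(z)|\le2\eta_i\big(|G(z,z_i)|+|G(z,z_i')|\big),\qquad|(F-F^i)(z_i)|\le4\ell_{s_i}\eta_i. \tag{8}$$

**Step 2: the mean.** By translation invariance, there is a vector $\theta$ with
$$\mathbb E[(\Delta-\Delta^i)(z_i)\mid z_i=(s,x)]=\theta_s\varphi_\alpha(x).$$
Take expectations in the normal equation $(I-\Gamma)F=\sum_i\phi_{z_i}\Delta(z_i)$. Since $\Delta^i$ is independent of $z_i$, we get $(I-S)(a-\mu)=S\mu+S\theta$. With (8), this gives
$$\mu=u-S\theta,\qquad|\theta_s|\le8\ell q_s+1/m. \tag{9}$$

**Step 3: a uniform moment bound.** Let $\Theta=\max_s\|\Delta(s,0)\|_{L_p}$ and $\eta=\max_i\eta_i$. Then $\|\eta\|_{L_p}\le2m^{1/p}\Theta\le4\Theta$. On $\mathcal E$, for $z=(s,x)$,
$$\sum_i\big(|G(z,z_i)|^2+|G(z,z_i')|^2\big)\le3\|H^{-1}\phi_z\|^2\le12\ell_s.$$
The matrix $S$ is substochastic, so $|u_s|\le2$. The moment inequality, (8) and (9) give
$$\Theta\lesssim1+(\ell+\sqrt{p\ell})\,\Theta.$$
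For small $c_2$, this implies $\Theta\lesssim1$ and $\mathbb E\eta^2\lesssim1$. The moment inequality with exponent 2 now gives $v_s^2\lesssim\ell_s$ for every $s$.

**Step 4: variance within a cell.** The last bound is too weak for neighbors $s$ of $t$ with $\ell_s\gg\ell_t$. We show that every cell $C$ containing $t$ satisfies
$$\mathrm{av}_C\,v^2\lesssim\ell\,\mathrm{av}_C\,q^2+\ell_t. \tag{10}$$

Let $C$ have level $j$, and put $Q=\mathbf 1_C(I-\Pi_j)$, where $\mathbf 1_C$ acts by multiplication. By nestedness, $Q$ commutes with every $\Pi_i$. It is therefore an orthogonal projection in our Hilbert space, and it commutes with $\Gamma$.

For $z=(s,x)$ with $s\notin C$, we have $Q\phi_z=0$. For $s\in C$, the vector $Q^\perp\phi_z$ represents the map $g\mapsto\mathrm{av}_C\,g(x)$. It does not depend on $s$, so $\|Q^\perp\phi_z\|^2\le\ell_t$. Thus on $\mathcal E$, in Hilbert–Schmidt norm,
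$$\|QHQ^\perp\|_{\rm HS}^2=\Big\|\sum_{i:\,s_i\in C}Q\phi_{z_i}(Q^\perp\phi_{z_i})^*\Big\|_{\rm HS}^2\le\|\hat\Gamma\|\,N(C)\ell_t.$$
The commutator $Y=QH^{-1}-H^{-1}Q=H^{-1}(HQ-QH)H^{-1}$ then satisfies $\|Y\|_{\rm HS}^2\lesssim N(C)\ell_t$.

Apply the moment inequality with exponent 2, together with (8), to $F(s,x)$. Integrate over $x$ and sum over $s\in C$ with weights $n_s$. The left side becomes $N(C)\,\mathrm{av}_C\,v^2$. On the right, split the observations into two groups.

An observation with $s_i\in C$ contributes $\lesssim\ell\,\mathbb E\eta_i^2\lesssim\ell q_{s_i}^2$. This is because, on $\mathcal E$,
$$\sum_sn_s\int|G((s,x),z')|^2dx\le\|H^{-1}\phi_{z'}\|^2\le4\ell.$$

For the other observations and $z=(s,x)$ with $s\in C$, on $\mathcal E$,
$$\sum_{i:\,s_i\notin C}\big(|G(z,z_i)|^2+|G(z,z_i')|^2\big)\le3\|Q^\perp H^{-1}\phi_z\|^2\le24\ell_t+6\|Y\phi_z\|^2.$$
Since $\Gamma\preceq I$, integrating and summing gives at most $24N(C)\ell_t+6\|Y\|_{\rm HS}^2$. These observations therefore contribute $\lesssim N(C)\ell_t\,\mathbb E\eta^2$.

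The contribution of $\mathcal E^c$ is negligible, and (10) follows.

**Step 5: closing the inequality.** Jensen's inequality gives $\Pi_j|\Pi_{j'}q|^2\le\Pi_{\max(j,j')}q^2$ entrywise. Hence $[Sq]\le2[q]$, and also $(Sq)_t\le[q]$. By (10) and Step 3, $[v]\lesssim\sqrt\ell\,[q]+\sqrt{\ell_t}$.

By (9), we have entrywise
$$q\le|u|+8\ell Sq+v+1/m.$$
Applying $[\cdot]$ and absorbing the small multiples of $[q]$ gives $[q]\lesssim[u]+\sqrt{\ell_t}$. Entry $t$ of the same inequality now gives $q_t\lesssim|u_t|+\ell[u]+\sqrt{\ell_t}$. This proves the risk bound.

**The gap.** Return to a general $f\in\mathcal F$, and resample an observation $(z_i,y_i)$ of task $t$. Then
$$\mathrm{gap}_t=\mathbb E\big[(y_i-\hat f^i(z_i))^2-(y_i-\hat f(z_i))^2\big].$$
Step 1 applies with residuals in place of $\Delta$, so that $\eta_i=|y_i-\hat f^i(z_i)|+|y_i'-\hat f(z_i')|$. By Step 3 the risk is $\lesssim1$, so $\mathbb E\eta_i^2\lesssim1$. By (8), the integrand has absolute value $\lesssim\ell_t\eta_i^2$ on $\mathcal E$. On $\mathcal E^c$, its conditional expectation given the inputs is negligible. Thus $|\mathrm{gap}_t|\lesssim\ell_t$. ∎

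### E Proof of Proposition 3.3

Let the penalty have pair weights $\lambda_{su}$ and individual weights $\lambda_s$. Consider a Markov chain that, at task $s$, jumps to $u$ at rate $\lambda_{su}$, dies at rate $\lambda_s$, and stops at rate $\kappa_\alpha n_s$. Then $S_\alpha(t,s)$ is the probability that the chain started at $t$ stops at $s$. Also $n_tS_\alpha(t,s)=n_sS_\alpha(s,t)$.

The worst-case risk of task $t$ is at least the variance term $\sum_\alpha S_\alpha(t,t)^2/n_t$. It is also at least the bias term $\frac12((I-S_\alpha)a)_t^2$, whenever $a\cos(2\pi\alpha\cdot x)\in\mathcal F$.

$(*)$ Suppose this risk is $o(n_t^{-2\tau/(2\tau+d)})$. Choose $j$ with $w_j\asymp n_t$, and $\alpha\in I_j$ minimizing $\kappa_\alpha$. Since $S_\alpha(t,t)$ increases with $\kappa_\alpha$, the variance term gives $S_\alpha(t,t)=o(1)$. The choice $a=2^{-j\tau}\mathbf 1$ gives $(S_\alpha\mathbf 1)_t=1-o(1)$. So the chain started at $t$ stops at another task with probability $1-o(1)$.

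Below, $n\to\infty$ and $m$ is polynomial in $n$.

**(a)** Give a center $0$ a sample of size $n_0=\lceil n^{2\nu/\tau}\rceil$. Attach $n_0$ leaves with $n$ samples each, by edges of radius one.

Suppose every leaf is within a factor $m^c$ of its minimax risk, with $c$ small. By Section 3.4(a), $(*)$ applies to all leaves with a common $\alpha$. The chain from a leaf $s$ must pass through the center, so $S_\alpha(s,0)\ge S_\alpha(0,0)/2$. Hence
$$1\ge\sum_{s\ne0}S_\alpha(0,s)\ge nS_\alpha(0,0)/2.$$
The choice $a=2^{-j\nu}\mathbf 1_{\{0\}}$ now gives the center a risk $\gtrsim n^{-2\nu/(2\tau+d)}$, whereas $R_0\lesssim n^{-4\nu/(2\tau+d)}$.

**(b)** Take a large integer $A$ and a much larger integer $B$. Task $0$ has $n_0=n^A$ samples. For each $i\le n^B$, task $s_i$ has $n$ samples and task $t_i$ has $n^B$. Join $0$ to $s_i$ with smoothness $\nu$ and radius one. Join $s_i$ to $t_i$ with smoothness $\tau$ and radius $1/n$. By Theorem 3.1,
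$$R_0\lesssim n_0^{-2\nu/(2\nu+d)},\qquad R_{s_i}\lesssim n^{-2},\qquad R_{t_i}\lesssim n^{-B/2}.$$

Suppose all tasks are within a factor $\sqrt n$ of minimax. At frequency zero, the variance term and the choice $a=\mathbf 1_{\{s_i,t_i\}}$ give $S_0(s_i,t_i)=1-o(1)$.

Apply $(*)$ to task $0$ to obtain $j$ and $\alpha$. For large $n$ we have $\kappa_\alpha\le\kappa_0$, so at frequency $\alpha$ the chain from $s_i$ still reaches $t_i$ with probability $1-o(1)$. The choice $a=n^{-1}2^{-j\tau}\mathbf 1_{\{t_i\}}$ gives $S_\alpha(t_i,t_i)=1-o(1)$. All these estimates are uniform in $i$.

The chain from $0$ therefore stops at some $t_i$ with probability $1-o(1)$. Take $a=n^{-1}2^{-j\tau}$ on all the $t_i$ and zero elsewhere. Task $0$ then has risk $\gtrsim n^{-2}n_0^{-2\tau/(2\tau+d)}$. For large $A$ this exceeds $\sqrt nR_0$, a contradiction. ∎

## References

[Bartal, 1996] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

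[Blanchard *et al.*, 2024] G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[Boucheron *et al.*, 2005] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 2005.

[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[Caponnetto and De Vito, 2007] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

[Chakraborty and Maity, 2026] A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

[Evgeniou and Pontil, 2004] T. Evgeniou and M. Pontil. Regularized multi-task learning. In *KDD*, 2004.

[Evgeniou *et al.*, 2005] T. Evgeniou, C. A. Micchelli, and M. Pontil. Learning multiple tasks with kernel methods. *JMLR*, 2005.

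[Huffman, 1952] D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proceedings of the IRE*, 1952.

[Juditsky and Nemirovski, 2018] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 2018.

[Lin and Reimherr, 2024] H. Lin and M. Reimherr. Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.

[Mettu and Plaxton, 2003] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

[Minsker, 2017] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 2017.

[Pathak *et al.*, 2024] R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

[Ren *et al.*, 2026] J. Ren, C. M. Madrid Padilla, Y. Chen, and O. H. Madrid Padilla. Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255.

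[Sleator and Tarjan, 1983] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

[Solnon, 2013] M. Solnon. Comparison between multi-task and single-task oracle risks in kernel ridge regression. arXiv:1307.5286.

[Tropp, 2015] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[Wang *et al.*, 2016] X. Wang, J. B. Oliva, J. Schneider, and B. Póczos. Nonparametric risk and stability analysis for multi-task learning problems. In *IJCAI*, 2016.
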